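# The phase transition for compressive sensing of point measures on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a positive $k$-atomic measure on a sphere in $\mathbb R^n$, by $\ell_1$ minimization, from its moments with respect to $m$ independent Kostlan–Shub–Smale polynomials of degree $d$. Here $n$ is fixed, $d\to\infty$, and $k$ is of order $d^{(n-1)/2}$. We assume that the atoms lie on a code and that both have a local limit at scale $d^{-1/2}$. The atoms must satisfy a mild non-clustering condition, and the code must satisfy it too or become dense. We prove that exact recovery has a sharp threshold, given by a stationary variational problem for the Bargmann–Fock field. The result covers independent uniform atoms with no grid and no minimum separation. For these we compute the threshold at low density up to $o(1)$ measurements per atom. On the circle we show that it tends to two measurements per atom at high density.

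## 1. Introduction

Let $S\subseteq\mathbb R^n$ be a sphere and let $f_1,\dots,f_m$ be continuous functions on $S$. The reconstruction part of the truncated moment problem asks us to recover a measure $\mu$ from $b_\mu=(\int f_i\,d\mu)_{i\le m}$. García, Hernández, Junca and Velasco [10] treat this as compressed sensing when $\mu$ is a positive measure with finite support $X$. They fix a code $\mathcal C\supseteq X$ and take $f_i=P_i/\sqrt m$, where the $P_i$ are independent Kostlan–Shub–Smale (KSS) polynomials of degree $d$. They then solve
$$\min\|\mu'\|_{TV}\quad\text{over signed measures $\mu'$ on $\mathcal C$ with } b_{\mu'}=b_\mu. \tag{P}$$
We allow $\mathcal C$ to be any closed set, including $S$ itself. We write $(\mathrm P_+)$ for the same program with the constraint $\mu'\ge0$.

The guarantees of [10] rest on the restricted isometry property, which fails once points of the code are much closer than $d^{-1/2}$ in angle. The experiments in [10] nevertheless suggest a phase transition, and its authors ask for an explanation through integral geometry. We therefore ask: *how many moments does exact recovery need when the code is fine, or when there is no code at all?*

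Put $s=n-1\ge 1$. Dilate $S$, together with the polynomials, to radius $r=\sqrt{d/2}$, and let $V$ be its volume, which is a constant times $d^{s/2}$. All distances refer to this scale. A KSS polynomial then converges locally to the *Bargmann–Fock field* $Z$, the centered Gaussian field on $\mathbb R^s$ with covariance $K_\infty(x-y)=e^{-|x-y|^2/2}$.

We say that $(X_d,\mathcal C_d)$ *converges locally* to a pair $(X_\infty,\mathcal C_\infty)$ of random closed subsets of $\mathbb R^s$ if, after a Haar rotation and in normal coordinates at the north pole, it converges in law in the Fell topology. Finite sets $Y_d$ are *well spread* if, for some constant $A$,
$$\sum_{y\in Y_d}\Big(e^{\#(Y_d\cap B(y,1))}+\operatorname{dist}(y,Y_d\setminus\{y\})^{-1/2}\Big)\le AV .$$
This condition allows the minimum separation to tend to zero.

Take $Z$ independent of $(X_\infty,\mathcal C_\infty)$, let $Q=[0,1]^s$, and define
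$$\Delta=\sup_\sigma\ \mathbb E\int_Q\big(2Z-K_\infty*\sigma\big)\,d\sigma. \tag{1}$$
The supremum runs over random signed measures $\sigma$ on $\mathcal C_\infty$, jointly stationary with $(Z,X_\infty,\mathcal C_\infty)$, such that
$$\mathbb E\,|\sigma|(Q)^2<\infty,\qquad \mathbb E\big[\sigma(Q\cap X_\infty)+|\sigma|(Q\setminus X_\infty)\big]\le0 .$$
For $(\mathrm P_+)$ we also require $\sigma\ge0$ off $X_\infty$. All results below hold for both programs, each with its own $\Delta$.

**Theorem (A).** *Fix $n\ge2$. Let $X_d\subseteq\mathcal C_d$ converge locally, with $\liminf |X_d|/V>0$. Assume that either*

*(a) the $X_d$ are well spread and the covering radius of $\mathcal C_d$ tends to zero, or*

*(b) the $\mathcal C_d$ are well spread.*

*Then $0<\Delta<\infty$. If $m/V\to\alpha$, the following hold with probability tending to one.*

1. *If $\alpha>\Delta$, every positive measure $\mu$ with support $X_d$ is the unique solution of the program. Moreover, if $\|b-b_\mu\|_2\le\xi$, every solution $\mu^*$ of the program with constraint $\|b_{\mu'}-b\|_2\le\xi$ satisfies*
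$$\|\mu^*-\mu\|\le\frac{(2+o(1))\,\xi}{1-\sqrt{\Delta/\alpha}}$$
*in the kernel norm of Section 2.1.*
2. *If $\alpha<\Delta$, no positive measure with support $X_d$ is the unique solution.*

Case (b) includes equally spaced codes on the circle with spacing of order one, the type of code used in [10]. Case (a) gives a threshold that does not depend on the code.

**Theorem (B).** *Fix $n\ge2$. Let $X_d$ consist of $k$ independent uniform points with $k/V\to\rho\in(0,\infty)$. Let $\mathcal C_d\supseteq X_d$ be closed sets, independent of the $P_i$, with covering radius tending to zero. The conclusions of Theorem A hold with a constant $\Delta(\rho)$ that is continuous, nondecreasing and at least $n\rho$. As $\rho\to0$, with $L=\log(1/\rho)$,*
$$\frac{\Delta(\rho)}{\rho}=2L+(n-4)\log(2L)+n+2-n\log(2\pi)+2\log\chi+o(1), \tag{2}$$
*where $\chi=2$ for* (P) *and $\chi=1$ for $(\mathrm P_+)$.*

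The Donoho–Tanner curve has the expansion obtained by putting $n=1$ in (2). Because of the second term, $\Delta(\rho)$ is not that curve for any effective number of grid points per unit volume.

**Theorem (C).** *On the circle ($n=2$), $\Delta(\rho)/\rho\to2$ as $\rho\to\infty$.*

A $k$-atomic measure on the circle has $2k$ parameters, so convex recovery attains the parameter count in this limit. In (2) and in Theorem C the limit $d\to\infty$ is taken first. We do not obtain a closed form at intermediate densities, or the high-density limit for $n\ge3$.

Sharp thresholds for independent Gaussian columns are due to Donoho and Tanner [9]. Celentano, Montanari and Wei [7] treat correlated columns with bounded condition number. Off the grid, the bounds we know [5, 13, 14, 15] are sufficient conditions with logarithmic factors, and all but [5] assume separated atoms. Recovery of positive measures from all moments up to a given degree is studied in [11].

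For each fixed instance, [2] places the transition at the statistical dimension of a cone. Our task is to find the limit of this dimension. The obstacle is that the cone contains measures of huge total variation and small kernel norm, and the analytic kernel prevents cutting them into pieces. Section 3 overcomes this by multiplying such measures by slowly varying polynomials that vanish on clusters. Section 4 then takes a local limit, in the manner of the objective method [1]. Section 5 proves Theorems B and C.

## 2. Preliminaries

**Notation.** Distances are geodesic, $d$ is large, and we often drop the subscript $d$. Constants $c,C$ may depend on $n$ and on parameters declared fixed, but never on $d$. Let $\mathcal N$ be a maximal $1$-separated subset of $S$, so that $|\mathcal N|\asymp V$, and put
$$\|u\|_{(i)}^2=\sum_{z\in\mathcal N}\|u\|^2_{C^i(B(z,3))}.$$
By Bernstein's inequality, the $i$-th derivative along a geodesic of a polynomial $u$ of degree $g$ is at most $(g/r)^i\|u\|_\infty$.

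### 2.1. The norm defined by KSS polynomials

A KSS polynomial $P$ has covariance [10]
$$K(x,y)=\cos^{2d}\frac{\operatorname{dist}(x,y)}{2r}\le e^{-\operatorname{dist}(x,y)^2/2}.$$
Let $u_j$ denote the component of $u$ in the spherical harmonics of degree $j$. The Funk–Hecke and Rodrigues formulas show that the eigenvalue $a_j$ of $K$ on these harmonics is proportional to $1/((d-j)!\,\Gamma(d+j+s))$ for $j\le d$. Thus $a_{j+1}/a_j=(d-j)/(d+j+s)$, and $a_0\to(2\pi)^{s/2}$. It follows that
$$\frac{a_j}{a_i}\le e^{-(j^2-i^2)/(3d)}\quad(i\le j\le d),\qquad \log\frac{a_j}{a_{j+1}}\le\frac{4j+2s}{d}\quad(j\le d/2). \tag{3}$$

The polynomial $P$ is the standard Gaussian vector of the space $H$ of polynomials of degree at most $d$ on $S$, with norm $\|u\|_H^2=\sum_j\|u_j\|_2^2/a_j$. The dual seminorm on measures is the *kernel norm*, $\|\sigma\|^2=\iint K\,d\sigma\,d\sigma$. The local Sobolev inequality gives
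$$\|u\|_{(3)}^2\le C\sum_j(1+j^2/d)^{s+3}\|u_j\|_2^2. \tag{4}$$
In particular $\|u\|_{(3)}\le C\|u\|_H$ and $\mathbb E\|P\|_{(3)}^2\le CV$. We write $P_I=\sum_{j\in I}P_j$ for the part of $P$ with harmonic degrees in $I$.

**Lemma 2.1.** *Let $2\le R\le d^{1/8}$, and let $q$ be a polynomial of degree at most $8\sqrt d/R^2$ with $|q|\le1$.*

1. *If $\deg u\le R\sqrt d$, then $\|qu\|_H\le(1+C/R)\|u\|_H$.*
2. *Fix $p>2$ and an interval $I\subseteq[0,2R\sqrt d]$. There is a random variable $\Xi_I$, not depending on $q$, with $\mathbb E\,\Xi_I^p\le C$ and*
$$\|qP_I\|_H\le\Xi_I\,R^{3+s/2}\sqrt V\,\Big(\frac1V\int|q|\Big)^{1/2-1/p}.$$

*Proof.* Group the degrees into consecutive blocks of length $\lceil8\sqrt d/R^2\rceil$. Only $O(R^3)$ blocks are involved. By (3), the $a_j$ in three consecutive blocks agree up to a factor $1+C/R$.

Multiplication by $q$ is a block tridiagonal contraction of $L^2$, and each of its block diagonals is a contraction. Replace the weights $a_j$ by weights constant on blocks, at the cost of a factor $1+C/R$. Conjugating by these weights multiplies each off-diagonal block by $1+O(1/R)$. This proves part 1.

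Let $I'$ be the intersection of $I$ with a block, and let $j\in I'$. Hölder's inequality gives
$$\|qP_{I'}\|_H\le Ca_j^{-1/2}\|P_{I'}\|_p\Big(\int|q|\Big)^{1/2-1/p}.$$
The field $a_j^{-1/2}P_{I'}$ has pointwise variance at most $CR^s$. Summing over the blocks proves part 2. ∎

### 2.2. Descent cones

Call a finite signed measure *admissible* if it is supported on $\mathcal C$ and, in the case of $(\mathrm P_+)$, is nonnegative off $X$. Let $\nu$ be the negative part of $\sigma$ off $X$, and define
$$\ell(\sigma)=\sigma(X)+|\sigma|(S\setminus X)=\sigma(S)+2\nu(S),\qquad \mathcal D=\{\sigma\text{ admissible}:\ell(\sigma)\le0\}.$$
If $\mu\ge0$ has support $X$, then $\|\mu+t\sigma\|_{TV}\ge\|\mu\|_{TV}+t\ell(\sigma)$ for $t>0$, with equality for small $t$. So $\mu$ is the unique solution exactly when no nonzero $\sigma\in\mathcal D$ has $b_\sigma=0$. Put
$$w=\sup\Big\{\int P\,d\sigma:\sigma\in\mathcal D,\ \|\sigma\|\le1\Big\},\qquad\delta=\mathbb Ew^2 .$$
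Then $\delta$ is the statistical dimension of the image of $\mathcal D$ in $H^*$. Since $w$ is a $1$-Lipschitz function of $P$, its variance is at most one.

**Theorem 2.2** ([12], [8]; [2, Theorem 7.1]). *Let $\mathcal K$ be a closed convex cone of statistical dimension $\delta$ in a Euclidean space, let $\Gamma$ be a standard Gaussian matrix with $m$ rows, and let $t>0$.*

1. *With probability at least $1-e^{-t^2/2}$, every $v\in\mathcal K$ satisfies $\|\Gamma v\|\ge(\sqrt{m-1}-\sqrt\delta-t)\|v\|$.*
2. *If $m\le\delta-t$, then $\ker\Gamma\cap\mathcal K\ne\{0\}$ with probability at least $1-4e^{-t^2/(8(\delta+t))}$.*

## 3. Removing clusters from descent directions

### 3.1. Cutoffs and majorants

**Lemma 3.1.** *Let $t\ge1$ be an integer, and attach positive integers $m_y$ to finitely many points $y$. There is a polynomial $q$ of degree at most $2t$ that vanishes at these points and satisfies*
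$$0\le q\le1,\qquad q\le(2t/r)^{2m_y}\ \text{ on }B(y,1),\qquad\frac1V\int(1-q)\le Ct^{-s}\sum_y m_y^s .$$

*Proof.* The polynomials of degree at most $t$ on $S$ form a space of dimension $N_t\ge ct^s$. Those vanishing to order $m_y$ at every $y$ form a subspace of codimension at most $\sum m_y^s$. Let $(e_i)$ be an orthonormal basis of this subspace for the uniform probability measure, and put $q=N_t^{-1}\sum e_i^2$. The corresponding sum over a basis of the whole space is identically one. This gives the first and third claims. The second follows from Taylor's formula and Bernstein's inequality. ∎

**Lemma 3.2.** *Let $G$ be $\eta$-separated, with $\eta\le1/2$. Let $R,M\ge2$ and $g+1\le R\sqrt d$. Suppose that for every $G'\subseteq G$ and $z\in S$ there is a polynomial $v$ of degree at most $g$, vanishing on $G'$, with*
$$0\le v\le M(1+\operatorname{dist}(\cdot,z))^{-s-2},\qquad v\ge\min(1,\operatorname{dist}(\cdot,G'))^2\ \text{ on }B(z,1). \tag{5}$$
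*Then for every $u\in C^2(S)$ there is a polynomial $e$ of degree at most $g+1$ with*
$$e\ge u\text{ on }S,\qquad e=u\text{ on }G,\qquad\|e\|_{(2)}\le(RM/\eta)^C\|u\|_{(2)}.$$

*Proof.* For $y\in G$, take $v_y$ from (5) with $G'=G\setminus\{y\}$ and $z=y$. It vanishes to second order on $G'$, and $v_y(y)\ge\eta^2$. Choose an affine function $\alpha_y$ such that $\alpha_yv_y$ has the same $1$-jet at $y$ as $u$. By Bernstein's inequality we can arrange
$$|\alpha_y|\le(RM/\eta)^C\big(|u(y)|+|\nabla u(y)|\big)\big(1+\operatorname{dist}(\cdot,y)\big).$$
Then $e_1=\sum_y\alpha_yv_y$ has the same $1$-jets on $G$ as $u$.

For $z\in\mathcal N$, take $v'_z$ from (5) with $G'=G$. By Taylor's formula,
$$e=e_1+C\sum_{z\in\mathcal N}\|u-e_1\|_{C^2(B(z,3))}\,v'_z$$
majorizes $u$ and equals $u$ on $G$. The norm bound follows by applying Schur's test and (4), first to $e_1$ and then to $e$. ∎

Fix $\gamma\in(0,1/2]$ and $a\ge8s+16$. We say that a finite set $Y$ has *property $(M_R)$* if it has a subset $G$, with $|Y\setminus G|\le R^{-a}V$, such that every $u\in C^2(S)$ admits a polynomial $e$ with
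$$\deg e\le(1-\gamma)R\sqrt d,\qquad e\ge u,\qquad e=u\text{ on }G,\qquad\|e\|_{(2)}\le\exp(R^{3/2})\|u\|_{(2)} .$$

**Lemma 3.3.** *A well spread set has property $(M_R)$ for $R_0(n,A,a)\le R\le\sqrt d$, with a set $G$ that is $R^{-2a-2}$-separated.*

*Proof.* We first treat a $D$-separated set $Y'$, where $D$ is a large constant, using the interpolation method of [6, 4]. Let
$$F_N(\phi)=\Big(\frac{\sin(N\phi/2)}{N\sin(\phi/2)}\Big)^2,\qquad\kappa_y=F_{\lfloor\sqrt d\rfloor}\big(\operatorname{dist}(\cdot,y)/r\big)^{s+3}.$$
The polynomial $\kappa_y$ has degree $O(\sqrt d)$. It satisfies $\kappa_y(y)=1$, $\kappa_y\ge c$ on $B(y,1)$, and $1-\kappa_y\ge c\min(1,\operatorname{dist}(\cdot,y))^2$. Its derivatives of order at most two are $O((1+\operatorname{dist}(\cdot,y))^{-2s-2})$.

We seek a polynomial
$$q_{Y'}(x)=1-\sum_{y\in Y'}\big(c_y+\langle t_y,x\rangle\big)\kappa_y(x),\qquad t_y\perp y,$$
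vanishing to second order on $Y'$. The matrix of this linear system is $I+O(1/D)$ on $\ell_\infty$. Hence $c_y=1+O(1/D)$ and $t_y=O(1/D)$. On the Voronoi cell of $y$, the difference $q_{Y'}-(1-\kappa_y)$ is $O(1/D)$ in $C^2$ and vanishes to second order at $y$. For large $D$ we obtain
$$c\min(1,\operatorname{dist}(\cdot,Y'))^2\le q_{Y'}\le C. \tag{6}$$

Now put $J=(a+1)\log R$ and $\eta=R^{-2a-2}$. Delete from $Y$ every point that has more than $J$ points in its unit ball or a neighbor closer than $\eta$. At most $AVR^{-a-1}$ points are deleted. Call the remaining set $G$.

Greedy coloring divides any $G'\subseteq G$ into $O(J)$ sets $Y'_i$ that are $D$-separated. Each point of $S$ has at most one point of $G'$ closer than $\eta/2$. So a multiple of $\kappa_z\prod_iq_{Y'_i}$ satisfies (5) with $g\le CJ\sqrt d$ and $M\le\eta^{-CJ}=\exp(O(\log^2R))$. Lemma 3.2 finishes the proof. ∎

### 3.2. The main estimate

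Fix also $\theta\in[1/4,1/2)$, and define $p$ by $1/p=1/2-\theta$. Let $P_{>R}$ be the part of $P$ of harmonic degree greater than $R\sqrt d$. In the next statement the constants depend only on $n,\gamma,a,\theta$.

**Proposition 3.4.** *Let $R$ be sufficiently large, and let $d$ be large in terms of $R$. Suppose that $Y\supseteq X$ has property $(M_{R_i})$ for every $R_i=2^iR\le\sqrt d$, $i\ge 0$. Let $G$ be the set given by $(M_R)$. There is a random variable $\Xi$ with $\mathbb E\,\Xi^p\le C$ such that the following hold for every $\sigma\in\mathcal D$ with $\|\sigma\|\le\sqrt V$.*

1. *We have $|\int P_{>R}\,d\sigma|\le\Xi V/R$.*
2. *Given positive integers $m_y$ at finitely many points, with $\sum m_y^s\le\beta V$, put $\varepsilon=R^{2s+3}(R^{-a}+\beta)^\theta$. There is a polynomial $0\le q\le1$, vanishing at these points and on $Y\setminus G$, with $q\le R^{-m_y}$ on $B(y,1)$. Both $\sigma'=q\sigma$ and $\sigma'=q^2\sigma$ satisfy*
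$$\|\sigma'\|\le(1+C/R)\sqrt V,\qquad\ell(\sigma')\le C\varepsilon V,\qquad\Big|\int P\,d(\sigma-\sigma')\Big|\le\Xi\varepsilon V .$$
3. *For this $q$ we have $(q\nu)(B(z,1))\le R^{2a}$ for all $z\in\mathcal N$, and $|\int uq\,d\sigma|\le C_R\sqrt V\|u\|_{(2)}$ for all $u\in C^2(S)$.*

*Proof.* Since $\|1\|_H\le C\sqrt V$ and $\ell(\sigma)\le0$, we have $\nu(S)\le CV$.

*The cutoff.* Put $U_z=\nu(B(z,1))$. In addition to the given $m_y$, attach the integer $1$ to each point of $Y\setminus G$, and attach $\lceil\log U_z\rceil$ to each $z\in\mathcal N$ with $U_z>R^{2a}$. For such $z$,
$$\lceil\log U_z\rceil^s\le CU_z^{1/2}\le CR^{-a}U_z.$$
So the new points contribute at most $CR^{-a}V$ to the sum in Lemma 3.1. Apply that lemma with $t=\lceil\sqrt d/R^2\rceil$. We obtain a polynomial $q$ with the stated pointwise bounds and the stated bound on $q\nu$, and with
$$\frac1V\int(1-q)\le CR^{2s}(R^{-a}+\beta). \tag{7}$$
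The rest of the argument applies equally to $q^2$.

Construct $q_i$ in the same way for $R_i$, with $\beta=0$. If $R_i>d^{1/8}$, then $CR_i^{-a}V<1$. There are then no conditions to impose, and we take $q_i=1$.

*Testing against a smooth function.* The measure $q(\sigma+\nu)$ is nonnegative off $G$. Given $u$, let $e$ be its majorant from $(M_R)$. Then
$$\int uq\,d\sigma\le\int eq\,d\sigma+\int(e-u)q\,d\nu\le\sqrt V\,\|eq\|_H+CR^{2a}\sqrt V\,\|e-u\|_{(2)} .$$
The degree of $eq$ is at most $j_0=\lfloor(1-\gamma/2)R\sqrt d\rfloor$, so $\|eq\|_H\le a_{j_0}^{-1/2}\|e\|_2$. Applying this to $\pm u$ gives
$$\Big|\int uq\,d\sigma\Big|\le\exp(2R^{3/2})\,a_{j_0}^{-1/2}\sqrt V\,\|u\|_{(2)} .$$
This proves part 3.

Suppose that $u\in H$ contains only degrees greater than $R'\sqrt d$, where $R'\ge R$. By (3) and (4), $\|u\|_{(2)}\le Ca_{j_0}^{1/2}e^{-cR'^2}\|u\|_H$. Therefore
$$\Big|\int uq\,d\sigma\Big|\le Ce^{-cR'^2}\sqrt V\,\|u\|_H. \tag{8}$$
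The same bound holds for $q_i$ when $R'\ge R_i$.

*The norm and the constraint.* Split a test function in $H$ at degree $R\sqrt d$. Apply Lemma 2.1(1) to its low part and (8) to its high part. This gives $\|q\sigma\|\le(1+C/R)\sqrt V$. By (7),
$$\ell(q\sigma)\le\ell(\sigma)+\|1-q\|_H\sqrt V\le C\varepsilon V.$$

*The Gaussian term.* Let $P^{(i)}$ be the part of $P$ with degrees in $(R_i\sqrt d,2R_i\sqrt d]$. By (8),
$$\Big|\int P^{(i)}d\sigma\Big|+\Big|\int P^{(i)}q\,d\sigma\Big|\le\sqrt V\Big(\|(1-q_i)P^{(i)}\|_H+Ce^{-cR_i^2}\|P^{(i)}\|_H\Big).$$
The variable $\|P^{(i)}\|_H$ has $L^p$ norm at most $CR_i^{s/2}\sqrt V$. By Lemma 2.1(2) and (7), the right side is at most $\Xi_iR_i^{2s+3-a\theta}V$. Here $\Xi_i$ does not depend on $\sigma$, and $\mathbb E\,\Xi_i^p\le C$. The exponent is at most $-1$, so summing over $i$ proves part 1. It also bounds the contribution of $P_{>R}$ to the last inequality of part 2. Lemma 2.1(2) and (7), applied to $(1-q)(P-P_{>R})$, bound the remaining contribution. ∎

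**Corollary 3.5.** *If $X$ is well spread, then $\delta=O(V)$, and every $\sigma\in\mathcal D$ with $\|\sigma\|=0$ is zero. Moreover $\delta\ge|X|-1$, and $\delta\ge n|X|-1$ when $\mathcal C=S$.*

*Proof.* Part 1 of Proposition 3.4 gives
$$\sqrt\delta\le\big(\dim\{u\in H:\deg u\le R\sqrt d\}\big)^{1/2}+C\sqrt V/R. \tag{9}$$
Hence $\delta=O(V)$.

For $R=\sqrt d$, property $(M_R)$ holds with $G=X$. If $\sigma\in\mathcal D$ and $\|\sigma\|=0$, then $\sigma(S)=0$, so $\nu=0$. Thus $\int u\,d\sigma\le\int e\,d\sigma=0$ for all $u\in C^2(S)$, and $\sigma=0$.

The majorants interpolate $1$-jets on $X$, so these jets are linearly independent in $H^*$. The cone contains all measures of mass zero on $X$. If $\mathcal C=S$, its closure also contains all tangential derivatives at $X$. This gives the lower bounds. ∎

## 4. The phase transition for convergent codes

In this section we assume the hypotheses of Theorem A and prove that $\delta/V\to\Delta$. Let $\omega$ be the counting measure on $X$. The hypotheses give $\omega(S)\ge cV$ and $\sum_{z\in\mathcal N}\omega(B(z,1))^2\le CV$. In particular $\|\omega\|\le C\sqrt V$.

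### 4.1. From the sphere to a stationary measure

For the upper bound in case (a) we may enlarge $\mathcal C$ to $S$. This can only increase $\delta$, and it does not change $\mathcal C_\infty=\mathbb R^s$.

**Lemma 4.1.** *Suppose that $\mathcal C=S$ or that (b) holds. For every $\lambda>0$ there is $M$ such that, for large $d$, there is a random $\sigma\in\mathcal D$ with*
$$\|\sigma\|\le(1+\lambda)\sqrt V,\qquad\sum_{z\in\mathcal N}|\sigma|(B(z,1))^2\le MV,\qquad\mathbb E\int P\,d\sigma\ge\sqrt V\,\mathbb Ew-\lambda V .$$

*Proof.* Take $Y=X$ in the first case and $Y=\mathcal C$ in the second. Start from $\sigma_0\in\mathcal D$ with $\|\sigma_0\|\le\sqrt V$ and $\int P\,d\sigma_0\ge\sqrt Vw-1$, and let $\nu$ be its negative part off $X$. Apply Proposition 3.4 with $\beta=0$ and a large fixed $R$. The measure $q\nu$ has bounded local mass, so it remains to regularize $\sigma_1=q(\sigma_0+\nu)$.

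Choose a smooth partition of unity $(\psi_j)$ with bounded overlap, at a scale so small that each support contains at most one point of $G$. By Lemma 3.3 this scale depends only on $R$. Let $b_j$ be the norm of $\psi_j\sigma_1$ in the dual of $C^2$. Apply Proposition 3.4(3) to $\sum_jb_j\psi_ju_j$, where the $u_j$ nearly attain these norms. This gives $\sum_j b_j^2\le C_RV$.

If $\psi_j\sigma_1$ is nonnegative or is supported at one point, its total variation is at most $b_j$, and we keep it. In case (b) this covers every piece.

Any other piece is nonnegative except at one point of $X$. Use normal coordinates at that point. Up to a factor $Cb_j$, the piece belongs to the set $\mathcal A$ of finite measures on the unit ball of $\mathbb R^s$ that are nonnegative off the origin and have norm at most one in $(C^2)^*$. The inclusion $C^3\subset C^2$ is compact, so $\mathcal A$ is totally bounded in $(C^3)^*$. Choose a fine finite net consisting of elements of $\mathcal A$, and replace the normalized piece by a nearest element of the net.

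Summing the pieces gives a measure $\sigma_2$, nonnegative off $X$, with
$$\sum_{z\in\mathcal N}|\sigma_2|(B(z,1))^2\le C'_RV,\qquad\Big|\int u\,d(\sigma_2-\sigma_1)\Big|\le R^{-1}\sqrt V\,\|u\|_{(3)} .$$
Consequently
$$\ell(\sigma_2-q\nu)\le\ell(q\sigma_0)+(\sigma_2-\sigma_1)(S)\le CV/R.$$
So $\sigma=\sigma_2-q\nu-(C'/R)\omega$ belongs to $\mathcal D$. By (4) and Proposition 3.4(2), it has the required properties when $R$ is large. The choice can be made measurable by approximating from a countable subset of the constrained class that is dense in the kernel norm. ∎

**Lemma 4.2.** *We have $\limsup\delta/V\le\Delta$.*

*Proof.* Take $\sigma$ from Lemma 4.1, and rotate $(P,X,\mathcal C,\sigma)$ by an independent Haar element. The rotated field is independent of the rotated sets, and $\mathbb E|\sigma|(B(x,1))^2\le CM$ for every $x$. In normal coordinates at the north pole, the positive and negative parts of $\sigma|_X$ and $\sigma|_{S\setminus X}$ are therefore tight random measures.

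Along a subsequence that realizes the upper limit, they converge jointly with $(P,X,\mathcal C)$. Call their limits $\alpha_\pm$ and $\beta_\pm$, and put $\sigma_\infty=\alpha_+-\alpha_-+\beta_+-\beta_-$. The limit is stationary, because suitable rotations converge locally to translations. The measures $\alpha_\pm$ are supported on $X_\infty$, and $\beta_\pm$ on $\mathcal C_\infty$. For $(\mathrm P_+)$ we have $\beta_-=0$. Moreover
$$\sigma_\infty(Q\cap X_\infty)+|\sigma_\infty|(Q\setminus X_\infty)\le(\alpha_+-\alpha_-+\beta_++\beta_-)(Q).$$
By uniform integrability the right side has expectation $\lim\mathbb E\ell(\sigma)/V\le0$. So $\sigma_\infty$ is allowed in (1). Uniform integrability also gives
$$\mathbb E\int_QZ\,d\sigma_\infty=\lim V^{-1}\,\mathbb E\int P\,d\sigma .$$

Let $B_T$ be the ball of radius $T$. Invariance, the second moment bound and the decay of $K$ give
$$\mathbb E\big\|\sigma|_{B_T}\big\|^2/|B_T|=\mathbb E\|\sigma\|^2/V+O(M/T).$$
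The same estimate holds in $\mathbb R^s$, with $\mathbb E\int_QK_\infty*\sigma_\infty\,d\sigma_\infty$ as the main term. Apply Fatou's lemma on $B_T$ and let $T\to\infty$. This shows that the main term is at most $(1+\lambda)^2$.

Optimizing over positive multiples of $\sigma_\infty$ in (1) gives
$$(1+\lambda)\sqrt\Delta\ge\limsup\sqrt{\delta/V}-\lambda .$$
Now let $\lambda\to0$. ∎

### 4.2. From a stationary measure to the sphere

We return to the original code $\mathcal C$.

**Lemma 4.3.** *We have $\liminf\delta/V\ge\Delta$.*

*Proof.* Let $\sigma_\infty$ be allowed in (1), with value $\Delta'$, and fix a large $T$. As $d\to\infty$, all but $o(V)$ of the sphere can be covered by $(1+o(1))V/T^s$ disjoint cubes, each equal to $[-T/2,T/2]^s$ in its own normal coordinates. To see this, cover most of the sphere by disjoint caps of small angular radius and place a cubic grid in each cap.

Apply a Haar rotation to $(X,\mathcal C)$, which does not change $\delta$. Seen from any one cube, $(P,X,\mathcal C)$ then has the same law, and this law converges to that of $(Z,X_\infty,\mathcal C_\infty)$. Take a Skorokhod coupling that includes $\sigma_\infty$. For each cube, sample the limiting objects from their conditional law given the configuration seen from that cube.

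Restrict the sampled measure to the cube. Move its mass on $X_\infty$ to nearest points of $X$, and its remaining mass to nearest points of $\mathcal C$. Discard the piece if any displacement exceeds one. Moving the mass gives an admissible measure and does not increase $\ell$. The displacements tend to zero, so dominated convergence applies within each cube. The expected interaction between different cubes is $O(V/T)$. Hence the sum $\sigma$ of the pieces satisfies
$$\mathbb E\Big[2\int P\,d\sigma-\|\sigma\|^2\Big]\ge\big(\Delta'-O(1/T)-o(1)\big)V,\qquad\mathbb E\ell(\sigma)\le o(V). \tag{10}$$

The constraint in (10) holds only in expectation. To deal with this, for $\tau\ge0$ put
$$w_\tau=\sup\Big\{\int P\,d\sigma-\tau\ell(\sigma):\sigma\text{ admissible},\ \|\sigma\|\le1\Big\}.$$
By homogeneity, $w_\tau^2$ is the supremum of $2\int P\,d\sigma-2\tau\ell(\sigma)-\|\sigma\|^2$ over all admissible $\sigma$. So (10) gives $\liminf\mathbb Ew_\tau^2/V\ge\Delta'$ for every fixed $\tau$. Also $\operatorname{Var}w_\tau\le1$.

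Since $\ell(-\omega)<0$, Lagrange duality gives $w=\inf_{\tau\ge0}w_\tau$. Testing with $-\omega/\|\omega\|$ shows that $w_\tau\ge c\tau\sqrt V-O_{\mathbb P}(1)$ for all $\tau$ simultaneously. Since $\ell(\sigma)\ge\sigma(S)\ge-C\sqrt V\|\sigma\|$, we also have
$$w_{\tau'}\le w_\tau+C(\tau'-\tau)\sqrt V\qquad(\tau'\ge\tau).$$
These two bounds reduce the infimum, up to an arbitrarily small multiple of $\sqrt V$, to finitely many fixed values of $\tau$. We conclude that $\liminf\delta/V\ge\Delta'$. ∎

*Proof of Theorem A.* Lemmas 4.2 and 4.3 give $\delta/V\to\Delta$, and Corollary 3.5 gives $0<\Delta<\infty$.

If $\alpha>\Delta$, apply Theorem 2.2(1) to the closure of the image of $\mathcal D$. With probability tending to one,
$$\|b_\sigma\|_2\ge\big(1-\sqrt{\Delta/\alpha}-o(1)\big)\|\sigma\|\qquad\text{for all }\sigma\in\mathcal D.$$
Uniqueness follows from Corollary 3.5. The noise bound follows because $\mu^*-\mu\in\mathcal D$ and $\|b_{\mu^*-\mu}\|_2\le2\xi$.

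If $\alpha<\Delta$, choose a finitely generated subcone of the image of $\mathcal D$ with statistical dimension at least $\delta-1$. One exists by monotone convergence. By Theorem 2.2(2), with probability tending to one there is a nonzero $\sigma\in\mathcal D$ with $b_\sigma=0$. ∎

## 5. Recovery of random point measures

Let $X$ consist of $k\sim\rho V$ independent uniform points. The views from two independent Haar frames converge to independent Poisson processes of intensity $\rho$. Hence $X$ converges locally, in probability, to such a process. The summands in the definition of a well spread set are uniformly integrable. So $X$ is well spread with probability tending to one, and $A$ can be taken uniform for bounded $\rho$.

Theorem A now applies along almost surely convergent subsequences. It gives $\delta/V\to\Delta(\rho)$ in probability, where $\Delta(\rho)$ is given by (1) with $X_\infty$ Poisson and $\mathcal C_\infty=\mathbb R^s$. From now on we may take $\mathcal C=S$.

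The cone $\mathcal D$ grows with $X$, so $\Delta(\rho)$ is nondecreasing. Corollary 3.5 gives $\Delta(\rho)\ge n\rho$.

For continuity, couple $X\subseteq X'$ with densities $\rho<\rho'<\rho+\beta$. Apply Proposition 3.4 to $X'$, with $m_y=1$ on $X'\setminus X$. Then $q\sigma-C\varepsilon\omega$ lies in the cone of $X$, so
$$\sqrt{\Delta(\rho')}\le(1+C/R+C\varepsilon)\sqrt{\Delta(\rho)}+C\varepsilon .$$
The constants are uniform on compact subsets of $(0,\infty)$. Letting $\beta\to0$ and then $R\to\infty$ proves continuity.

### 5.1. Low density

To finish the proof of Theorem B we establish (2). We treat (P). For $(\mathrm P_+)$, use only positive peaks and positive excursions, and require only $f\le\tau$ below. The exponents $c>0$ may decrease from line to line. They do not depend on $\rho$ or on the parameters $a,\theta$.

*Peaks.* Put $K_y=K(\cdot,y)$. This function and its $s$ tangential derivatives $\partial_iK_y$ in $y$ are orthonormal in $H$. Write
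$$P=P(y)K_y+\sum_i\partial_iP(y)\,\partial_iK_y+\zeta_y .$$
The field $\zeta_y$ vanishes to second order at $y$ and is independent of the $1$-jet of $P$ there. Also $\nabla^2P(y)=-P(y)I+\nabla^2\zeta_y(y)$. By the Kac–Rice formula [3], critical points with value $u$ therefore have intensity
$$(2\pi)^{-n/2}|u|^se^{-u^2/2}\big(1+O(1/|u|)\big)\,du\qquad(|u|\ge1).$$
This holds uniformly in $d$, and also for $Z$.

Define $\tau$ by
$$\mathbb E\sum_{y\in Q,\ \nabla Z(y)=0}(|Z(y)|-\tau)_+=\rho\tau. \tag{11}$$
Then $\chi(2\pi)^{-n/2}\tau^{s-3}e^{-\tau^2/2}\sim\rho$, and the corresponding sum of squares has expectation $(2+o(1))\rho$. So (2) is equivalent to
$$\Delta(\rho)=\rho\big(\tau^2+n+2+o(1)\big). \tag{12}$$

Put $\tau_1=\tau-\rho$ and $\Lambda=\tau^2$. A *peak* is a critical point with $|P|>\tau_1$. Peaks have intensity $O(\rho\tau^2)$. Call an atom or peak $y$ *good* if no other atom or peak lies within distance $\Lambda$ and
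$$|P(y)|+|\nabla P(y)|\le2\tau,\qquad\|\zeta_y\|_{C^2(B(y,\Lambda))}\le c_0\tau, \tag{13}$$
where $c_0$ is a small constant. Call the other atoms and peaks *bad*.

The bad points have intensity at most $\rho^{1+c}$. Indeed, Gaussian concentration bounds the failures of (13), using the Kac–Rice and Cauchy–Schwarz inequalities in the case of peaks. Pairs involving an atom have intensity $O(\rho^2\tau^2\Lambda^s)$, by independence. Finally, a peak satisfying (13) has no other peak within distance $\Lambda$. In that ball, $|P|>\tau_1$ forces $K_y\ge1/3$, and there $|P(y)\nabla K_y|>|\nabla\zeta_y|$ except at $y$.

*Upper bound.* Let $h$ be the sum of the functions
$$(\tau-P(y))K_y-\sum_i\partial_iP(y)\,\partial_iK_y\quad\text{over good atoms }y,$$
and of the functions $-\operatorname{sign}(P(y))(|P(y)|-\tau_1)K_y$ over good peaks $y$. The Gram matrix of all these jets is $I+O(e^{-c\Lambda^2})$ on both $\ell_2$ and $\ell_\infty$. Changing the coefficients by $O(e^{-c\Lambda^2})$, we can therefore arrange that $f=P+h$ has value $\tau$ and zero gradient at every good atom. Then
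$$\mathbb E\|h\|_H^2\le\rho\big(\tau^2+n+2+o(1)\big)V. \tag{14}$$

Consider the ball $B(y,\Lambda/2)$ around a good point. For an atom, $f$ equals $\tau K_y+\zeta_y$ up to an error of $C^2$ norm $o(\rho)$ that vanishes to second order at $y$. For a peak, $f=\pm\tau_1K_y+\zeta_y+o(\rho)$. In both cases (13) gives $|f|\le\tau$ on the ball. Outside these balls $f=P+o(\rho)$. Thus $|f|\le\tau$ off the set $\Omega$ of points outside the balls where $|P|>\tau_1$.

For $x\in\Omega$, the component of $\{|P|>\tau_1\}$ containing $x$ contains a peak. So either a bad peak lies within distance one of $x$, or some $x'$ at distance exactly one has $|P(x)+P(x')|>2\tau_1$. The latter sum has variance at most $2+2e^{-1/2}<4$. By Gaussian concentration, the expected number of $z\in\mathcal N$ whose unit ball meets $\Omega$ is at most $\rho^{1+c}V$.

Attach $m_z=\lceil a+\log(2+\sup_{B(z,1)}|P|)\rceil$ to these points $z$, and attach $1$ to the bad atoms. By Hölder's inequality, the resulting $\beta$ satisfies $\mathbb E\beta\le C_a\rho^{1+c}$. Choose $\theta$ with $(1+c)\theta>1/2$, then $R=\rho^{-c'}$ with $c'$ small, and then $a$ large. With these choices the quantity $\varepsilon$ of Proposition 3.4 satisfies
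$$\|\varepsilon\|_{L^{1/\theta}}\le\rho^{1/2+c''},\qquad c''>0.$$

Let $\sigma\in\mathcal D$ with $\|\sigma\|\le\sqrt V$, and take $q$ from that proposition. Then $q|f|\le R^{-a}$ on $\Omega$. Let $Y'$ be the set of good atoms. The polynomial $q_{Y'}$ in (6) has $H$-norm $O(\sqrt V)$ and is bounded below on $\Omega$. The measure $q(\sigma+\nu)$ is nonnegative off $Y'$, and $\nu(S)\le CV$. Testing against $q_{Y'}$ therefore gives $\int_\Omega q\,d|\sigma|\le CV$. Hence
$$\int fq^2\,d\sigma\le\tau\ell(q^2\sigma)+CR^{-a}V\le C\tau\varepsilon V .$$
Writing $P=f-h$ and using Proposition 3.4(2), we obtain
$$w\le(1+C/R)\|h\|_H+C(\tau+\Xi)\varepsilon\sqrt V .$$
Since $1/p+\theta=1/2$, Hölder's inequality and (14) give the upper bound in (12).

*Lower bound.* Define good points in the same way for $Z$ and the Poisson process. Let $\sigma$ be the stationary functional that acts on a test function $u$ through the terms
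$$(Z(y)-\tau)u(y)+\nabla Z(y)\cdot\nabla u(y)\quad\text{at good atoms,}$$
and $\operatorname{sign}(Z(y))(|Z(y)|-\tau)_+u(y)$ at good peaks. The gradient terms are limits of the measures $(\delta_{y+t\nabla Z(y)}-\delta_y)/t$ as $t\downarrow0$. These are nonnegative off the atoms and contribute zero to $\ell$. So $\sigma$ may be used in (1) by approximation.

Interactions between different good points contribute $o(\rho)$ to the objective. Suppose first that the individual terms are summed over all atoms and peaks, good or bad. By (11), the expected constraint is then zero. The individual contributions to the objective add up to
$$\rho(n-\tau^2)+2\tau\cdot\rho\tau+(2+o(1))\rho .$$
By Hölder's inequality, omitting the bad points changes both quantities by $O(\rho^{1+c})$. Subtracting $O(\rho^c)$ times the counting measure of the atoms restores the constraint, and changes the objective by $o(\rho)$. This proves (12) and completes the proof of Theorem B. ∎

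### 5.2. High density on the circle

*Proof of Theorem C.* We already know that $\Delta(\rho)\ge2\rho$. Fix $\gamma\in(0,1/6]$, $a=24$ and $\theta=1/4$. Let $\rho$ be large and put $R=(1+6\gamma)\sqrt2\,\pi\rho$, so that $R\sqrt d\sim(1+6\gamma)k$. We will show that, with probability at least $1/2$, the set $X$ has property $(M_{R_i})$ for every $R_i=2^iR\le\sqrt d$.

Divide the circle into $N=\lfloor V\rfloor$ equal arcs. For a given $i$, put
$$J=\lfloor(1-2\gamma)R_i\sqrt d/N\rfloor\ge(1+\gamma)\rho,\qquad\eta=R_i^{-a-3}.$$
Delete the atoms in arcs that contain more than $J$ atoms, and the atoms that have a neighbor closer than $\eta$. By Chernoff's bound and a count of close pairs, the expected number of deletions is $O(R_i^{-a-1}V)$. So with probability $1-O(1/R)$ there are at most $R_i^{-a}V$ deletions for every $i$. Let $G$ be the remaining set.

We verify (5) for $G'\subseteq G$ and $z\in S$. Extend $G'$ to a multiset $Y'$ with exactly $J$ points assigned to each arc. Place the new points outside $B(z,2)$ and within distance $5$ of their arcs. Using Euclidean distances, put
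$$W(x)=\prod_{y\in Y'}|x-y|^2,\qquad U(x)=\sum_{y\in Y'}\log^+|x-y| .$$
On the circle $W$ has degree at most $NJ$, and $W(x)=e^{2U(x)}\prod_y\min(1,|x-y|)^2$.

The function $y\mapsto\log^+|x-y|-\log^+|z-y|$ has mean zero and total variation at most $C\log(2+|x-z|)$. The number of points of $Y'$ in any interval differs from its proportional share by $O(J)$. Integration by parts gives
$$|U(x)-U(z)|\le CJ\log(2+|x-z|).$$
So $e^{-2U(z)}W(x)\le(2+|x-z|)^{CJ}$ everywhere. On $B(z,1)$ the same function is at least $\eta^{CJ}\min(1,\operatorname{dist}(x,G'))^2$.

Multiply it by $F_{\lfloor\gamma'\sqrt d\rfloor}(\operatorname{dist}(x,z)/r)^{C'J}$. Here the integer $C'$ is chosen large, and then $\gamma'$ is chosen small in terms of $\gamma$ and $C'$. After normalization, the product satisfies (5) with
$$g+1\le(1-\gamma)R_i\sqrt d,\qquad M=\exp(O(R_i\log R_i)).$$
Lemma 3.2 now gives $(M_{R_i})$.

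Proposition 3.4 therefore applies, and (9) holds with a constant independent of $\rho$. Trigonometric polynomials of degree at most $R\sqrt d$ form a space of dimension at most $2R\sqrt d+1$. Since $\delta/V\to\Delta(\rho)$ in probability,
$$\sqrt{\Delta(\rho)}\le\sqrt{2(1+6\gamma)\rho}+C/\rho .$$
Let $\rho\to\infty$ and then $\gamma\to0$. ∎
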